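# How much can information synthesis gain? Sharp limits for mixtures of minimal Gibbs free energy states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the Gibbs free energy assigns a Gaussian to a posterior at every temperature. Enßlin and Weig proposed to mix these Gaussians into a better surrogate of the posterior. We determine how much Kullback-Leibler divergence such a synthesis can remove in three settings. (i) For Poissonian log-normal data with a local response and prior variance at most $v$ per pixel, the gain is bounded independently of the number of pixels, the data, the exposure and the prior correlations. For $v\ge2$ and sufficiently many pixels, its largest possible value is $\frac12\log(v\log v)+O(1)$ nats. (ii) The same law holds for convex Hamiltonians, with their condition number in place of $v$. If the condition number may be as large as $N^k$ on $N$ pixels, for a fixed $k\ge\frac12$, the largest gain is $\frac14\log N+O(\log\log N)$. (iii) A point spread function can destroy these bounds. We construct Poissonian log-normal posteriors, with detectors that see at most two pixels, for which the best Gaussian misses by about $\frac N2\log2$ nats while the synthesis is arbitrarily accurate.

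## I. INTRODUCTION

### A. The synthesis problem

A Gaussian approximation to a posterior loses information. Can the loss be recovered by repeating the approximation at other temperatures and mixing the results? Does the recoverable amount grow with the size of the field, as the loss itself usually does? And which property of the posterior decides this?

Enßlin and Weig [1] introduced minimal Gibbs free energy inference to information field theory, and ended with such a proposal, called information synthesis. They postulated a distribution of temperatures whose mixture reproduces the posterior, and gave a recipe for fitting it by minimizing the Kullback-Leibler divergence. They did not expect this to work for posteriors with several peaks, and they left its verification open.

The standard limit on such schemes is that $N_T$ components gain at most $\log N_T$ over the best single one [2, 3]. This says nothing about a continuum of temperatures. Approximation guarantees for Gaussian mixtures [4] and annealing schemes for them [5] let the components move freely. In a synthesis, the posterior itself dictates every component.

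Here we bound the gain of any synthesis by a weighted thermodynamic length of the temperature path, and construct posteriors that show the resulting laws to be sharp. For the separable Poisson model of [1] with unit prior variance, all temperatures together gain less than $2.2$ nats on the entire field. In contrast, we exhibit posteriors with many peaks for which the gain is proportional to the number of pixels.

Two earlier results are close to our tools. Górecki et al. [6] bound mutual information by Fisher length, using an envelope of densities that goes back to Shtarkov [7]. We use a weighted form of their argument. Lai and Chen [8] compare the Hessian of the Gaussian free energy with the Fisher metric, in order to find sharp local convergence rates of natural gradient flows. The Hessian estimates in Sect. III B are simple versions of theirs, and radial examples related to our Eq. (18) also appear in their work. What is new here is the control of the whole temperature path, the sharp laws for the gain, and the example with a point spread function.

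The rest of Sect. I fixes the notation. Sect. II derives the general bound, which is applied in Sect. III. Sect. IV constructs posteriors that attain it, and Sect. V treats an entangling response. We conclude in Sect. VI.

### B. Gibbs states

The signal $s\in\mathbb R^N$ has the posterior $p(s)=e^{-H(s)}/Z$. A Gaussian $q=\mathcal G(s-m,D)$ with mean $m$ and covariance $D$ has the Gibbs free energy

$$G_T(q)=U-T\,S_{\rm B},\qquad U=\langle H\rangle_q,\qquad S_{\rm B}=\tfrac12\log\det(2\pi eD).$$

Its Kullback-Leibler divergence from the posterior is ${\rm d_{KL}}[q,p]=\langle\log(q/p)\rangle_q=G_1(q)+\log Z$. A *Gibbs state* $q_T$ is a global minimizer of $G_T$ among all Gaussians, with $U$ evaluated exactly. Its mean is denoted by $m_T$.

Until Sect. V we consider two classes of Hamiltonians. The first is the *separable Poisson log-normal model with variance $v$*,

$$H(s)=\tfrac12s^\dagger S^{-1}s-d^\dagger s+\kappa^\dagger e^{s},\qquad S_{xx}\le v\ \text{ for all }x. \tag{1}$$

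The data $d$, the exposure $\kappa\ge0$ and the prior covariance $S>0$ are otherwise arbitrary. The bias factor $b$ of [1] is absorbed in $s$.

The second class consists of the $C^2$ Hamiltonians with *condition number at most $\chi$*. By this we mean that, for some fixed matrix $M>0$,

$$M\le H''(s)\le\chi M\qquad\text{for all }s. \tag{2}$$

The lower bound also holds for (1), with $M=S^{-1}$.

Write $s=m+D^{1/2}z$ with $z$ standard normal. In both classes, $G_T$ is a smooth convex function of $(m,D^{1/2})$ with positive definite Hessian (cf. [9]). It diverges at infinity and at singular $D$. Hence $q_T$ is unique and depends smoothly on $T$. Stationarity in $D$ reads

$$\langle H''\rangle_{q_T}=T\,D^{-1}. \tag{3}$$

By uniqueness, $q_T$ shares every orthogonal symmetry of $H$. If $H$ is a sum over independent blocks, then $q_T$ is the product of their Gibbs states, since entropy is subadditive.

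### C. The gain

A probability distribution $P$ on $(0,\infty)$ gives the synthesis $q_P=\int q_T\,dP(T)$. We study the *gain*

$$\Gamma={\rm d_{KL}}[q_1,p]-\inf_P{\rm d_{KL}}[q_P,p]\ \ge0 .$$

Define the *cost* of a temperature by $\Delta(T)=G_1(q_T)-G_1(q_1)\ge0$. For compactly supported $P$ we have the mixture identity [2]

$${\rm d_{KL}}[q_P,p]={\rm d_{KL}}[q_1,p]+\langle\Delta\rangle_P-I_P, \tag{4}$$

where $I_P=\langle{\rm d_{KL}}[q_T,q_P]\rangle_P$ is the mutual information between temperature and signal. A large gain therefore requires many Gibbs states that are both distinguishable and cheap.

## II. THERMODYNAMICS OF THE TEMPERATURE PATH

### A. Heat capacity and Fisher information

A dot denotes the derivative with respect to $\tau=\log T$. The path $q_T$ has the heat capacity $c=\dot S_{\rm B}$ and the Fisher information $\mathcal F=\int\dot q_T^{\,2}/q_T$. Stationarity gives $\dot U=T\dot S_{\rm B}$, and so

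$$\dot\Delta=(T-1)\,c. \tag{5}$$

Fix $T$ and choose affine coordinates $z$ in which $q_T$ is standard normal. This changes neither $c$ nor $\mathcal F$. Let $W(z)$ be the Hessian of $H/T$ in these coordinates. Then $W\ge0$, and $\langle W\rangle=\mathbb 1$ by (3).

Nearby Gaussians are the laws of $a+(\mathbb 1+A)z$, with $A$ symmetric. At $(a,A)=0$, the differential of $S_{\rm B}$ is ${\rm Tr}A$. The Hessian of $G_T/T$ there is the quadratic form

$$B(a,A)=Q(a,A)+{\rm Tr}A^2,\qquad Q(a,A)=\big\langle(a+Az)^\dagger W(z)\,(a+Az)\big\rangle .$$

From now on, $(a,A)$ denotes the velocity of the path. We differentiate the stationarity condition $\nabla U=T\nabla S_{\rm B}$ with respect to $\tau$. This shows that the $B$-scalar product of $(a,A)$ with any direction $(a',A')$ equals ${\rm Tr}A'$. Consequently

$$c={\rm Tr}A=Q(a,A)+{\rm Tr}A^2,\qquad\mathcal F=|a|^2+2\,{\rm Tr}A^2, \tag{6}$$

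where the second formula is the usual Fisher metric of Gaussians.

The first formula gives $c\ge{\rm Tr}A^2\ge c^2/N$. The Cauchy-Schwarz inequality for the direction $(0,\mathbb 1)$ gives $N^2\le c\,B(0,\mathbb 1)$. Thus

$$\frac{N^2}{N+Q(0,\mathbb 1)}\le c\le N. \tag{7}$$

In particular, $\Delta$ increases as $T$ moves away from $1$ in either direction.

### B. The envelope of the Gibbs states

For $0<\theta\le1$ put

$$\rho(s)=\sup_Te^{-\theta\Delta(T)}q_T(s),\qquad Y_\theta=\int\rho(s)\,ds .$$

The weight $e^{-\theta\Delta}$ decreases away from $T=1$. Integrating outwards from there gives

$$\rho\le q_1+\int_0^\infty e^{-\theta\Delta}(\dot q)_+\,d\tau+\int_{-\infty}^0e^{-\theta\Delta}(\dot q)_-\,d\tau .$$

Since $\dot q$ integrates to zero over $s$, its positive and negative parts each have integral $\frac12\int|\dot q|\,ds\le\frac12\sqrt{\mathcal F}$. Therefore

$$Y_\theta\le1+\frac12\int_{-\infty}^\infty e^{-\theta\Delta}\sqrt{\mathcal F}\,d\tau. \tag{8}$$

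The integral is the thermodynamic length [10] of the path, with each piece discounted by its cost.

For any density $r$ we have $\langle{\rm d_{KL}}[q_T,r]\rangle_P=I_P+{\rm d_{KL}}[q_P,r]\ge I_P$. The choice $r=\rho/Y_\theta$ yields $I_P\le\theta\langle\Delta\rangle_P+\log Y_\theta$. By (4),

$${\rm d_{KL}}[q_P,p]\ge{\rm d_{KL}}[q_1,p]+(1-\theta)\langle\Delta\rangle_P-\log Y_\theta, \tag{9}$$

where the middle term is absent for $\theta=1$.

This extends to every $P$. Let $P'$ be the normalized restriction of $P$ to a compact interval of mass $1-\epsilon$. The mixture identity for two components shows that ${\rm d_{KL}}[q_P,p]$ is at least $(1-\epsilon)\,{\rm d_{KL}}[q_{P'},p]$ minus the binary entropy of $\epsilon$. Now let the interval exhaust $(0,\infty)$.

### C. Integrating along the path

Put $\tilde c=\max(1,T)\,c$. Suppose that, for some $K\ge1$ and all $T$,

$$\mathcal F\le K\tilde c,\qquad\tilde c\ge N/K. \tag{10}$$

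We treat each side of $T=1$ separately, with $u=|\tau|$. By (5) and (7), $d\Delta/du=(1-e^{-u})\,\tilde c$ and $\tilde c\le Ne^u$. Split the range of $u$ at

$$e^{u_0}=1+N^{-1/2},\qquad e^{u_1}=1+(K/N)^{1/2}.$$

The range $u\le u_0$ contributes at most $2\sqrt{KN}\,(e^{u_0/2}-1)\le\sqrt K$ to the integral in (8).

By the Cauchy-Schwarz inequality, the range $u_0\le u\le u_1$ contributes at most

$$\sqrt K\left(\int_0^\infty e^{-2\theta\Delta}d\Delta\right)^{1/2}\left(\int_{u_0}^{u_1}\frac{du}{1-e^{-u}}\right)^{1/2}=\frac12\sqrt{\frac{K\log K}{\theta}} .$$

For $u\ge u_1$ we have

$$\sqrt{\mathcal F}\le\frac{K\tilde c}{\sqrt N}\le\Big(\frac K{\sqrt N}+\sqrt K\Big)\frac{d\Delta}{du},$$

so this range contributes at most $(K/\sqrt N+\sqrt K)/\theta$.

Adding both sides gives $Y_\theta\le1+L/\theta$, with

$$L=2\sqrt K+\tfrac12\sqrt{K\log K}+K/\sqrt N .$$

Taking $\theta=1$ in (9), we obtain the general bound

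$$\Gamma\le\log(1+L). \tag{11}$$

The synthesized map $m_P=\langle m_T\rangle_P$ is also constrained. If $q_P$ is at least as good as $q_1$, then (9) with $\theta=\frac12$ gives $\langle\Delta\rangle_P\le2\log(1+2L)$. Since $H''\ge M$, strong convexity gives $\Delta(T)\ge\frac12(m_T-m_1)^\dagger M(m_T-m_1)$. By Jensen's inequality,

$$(m_P-m_1)^\dagger M\,(m_P-m_1)\le4\log(1+2L). \tag{12}$$

## III. APPLICATION EXAMPLES

### A. Separable Poissonian log-normal data

For the Hamiltonian (1), Eq. (3) implies $D\le TS$. In the coordinates of Sect. II A we can therefore write $s_x=m_x+g_x^\dagger z$ with $|g_x|^2\le Tv$. The Hessian has the form

$$W(z)=W_0+\sum_x\lambda_x\,g_xg_x^\dagger\,e^{g_x^\dagger z-|g_x|^2/2},\qquad W_0+\sum_x\lambda_x\,g_xg_x^\dagger=\mathbb 1,$$

with $W_0\ge0$ and $\lambda_x\ge0$. Each exponential shifts the mean of $z$ to $g_x$, so

$$Q(a,A)=a^\dagger W_0a+{\rm Tr}(AW_0A)+\sum_x\lambda_x\Big[(g_x^\dagger a+g_x^\dagger Ag_x)^2+|Ag_x|^2\Big]. \tag{13}$$

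By the Cauchy-Schwarz inequality, $(g_x^\dagger a)^2$ is at most $1+|g_x|^2$ times the square bracket. Hence $|a|^2\le(1+Tv)\,Q\le(1+Tv)\,c$. The terms ${\rm Tr}(AW_0A)$ and $\sum_x\lambda_x|Ag_x|^2$ add up to ${\rm Tr}A^2$, so (6) gives $2\,{\rm Tr}A^2\le c$. Together these yield $\mathcal F\le(2+Tv)\,c$.

Eq. (13) holds for any direction. In particular,

$$Q(0,\mathbb 1)=N+\sum_x\lambda_x|g_x|^4\le N(1+Tv),$$

and (7) gives $c\ge N/(2+Tv)$. Thus (10) holds with $K=2+v$.

**Result 1.** *For every separable Poisson log-normal posterior (1), the bounds (11) and (12) hold with $K=2+v$ and $M=S^{-1}$. In particular,*

$$\Gamma\le\log\Big(1+2\sqrt K+\tfrac12\sqrt{K\log K}+K/\sqrt N\Big). \tag{14}$$

For $v=1$ this is below $2.2$ nats for every $N$. For comparison, take $N$ independent pixels with equal variance, equal counts and equal positive exposure. Then ${\rm d_{KL}}[q_1,p]$ is a positive constant times $N$, and synthesis removes only a fraction $O(1/N)$ of it. By (12), a synthesis that improves on $q_1$ moves the map by only $O(N^{-1/2})$ per pixel in root mean square.

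### B. Hamiltonians with bounded condition number

#### 1. A bound independent of the pixel number

Under (2), the relation $\langle W\rangle=\mathbb 1$ forces $\chi^{-1}\le W(z)\le\chi$. Hence $Q(a,A)\ge(|a|^2+{\rm Tr}A^2)/\chi$ and $Q(0,\mathbb 1)\le\chi N$. By (6) and (7), $\mathcal F\le\chi c$ and $c\ge N/(1+\chi)$. So (10) holds with $K=1+\chi$.

#### 2. A bound for large condition numbers

Two integrations by parts turn $\langle W_{ij}(z_kz_l-\delta_{kl})\rangle$ into a fourth order Hermite coefficient of $H/T$. This is symmetric in all four indices. For every symmetric matrix $A$ it follows that

$$Q(0,A)={\rm Tr}A^2+\big\langle{\rm Tr}(AW)\,(z^\dagger Az-{\rm Tr}A)\big\rangle .$$

We apply Hölder's inequality with the exponent $\ell=2+\log\chi$ and its conjugate $\ell'$.

The first factor is bounded in modulus by ${\rm Tr}(|A|W)$. This has mean ${\rm Tr}|A|$ and never exceeds $\chi\,{\rm Tr}|A|$. Its $L^{\ell'}$ norm is therefore at most $\chi^{1/\ell}\,{\rm Tr}|A|\le e\,(N\,{\rm Tr}A^2)^{1/2}$.

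For the second factor we use hypercontractivity [11]: a quadratic polynomial $f$ of Gaussian variables obeys $\|f\|_\ell\le(\ell-1)\|f\|_2$ for $\ell\ge2$. Here $\|f\|_2^2=2\,{\rm Tr}A^2$. Since $e\sqrt2<4$, we find

$$Q(0,A)\le R\,{\rm Tr}A^2,\qquad R=1+4\sqrt N\,(1+\log\chi).$$

The function $\sqrt Q$ is a seminorm, and $Q(a,0)=|a|^2$. The velocity of the path therefore satisfies

$$|a|^2\le\Big(\sqrt{Q(a,A)}+\sqrt{R\,{\rm Tr}A^2}\Big)^2\le(1+R)\,c .$$

Hence $\mathcal F\le(3+R)\,c$, and $c\ge N/(1+R)$ by (7).

**Result 2.** *For every Hamiltonian satisfying (2), the bounds (12) and (14) hold with*

$$K=\min\big\{1+\chi,\ 4+4\sqrt N\,(1+\log\chi)\big\}. \tag{15}$$

## IV. POSTERIORS WITH MAXIMAL GAIN

For $N\ge K\ge2$, the bound (14) equals $\frac12\log(K\log K)+O(1)$. We now show that it is attained in both classes, including the inner logarithm.

### A. Counting distinguishable states

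Let $P$ give equal weight to $N_T$ Gibbs states $q^{(i)}$, with overlaps $O_{ij}=\int(q^{(i)}q^{(j)})^{1/2}$. The difference $\log N_T-I_P$ is the average over $i$ of

$$\Big\langle\log\sum_j\frac{q^{(j)}}{q^{(i)}}\Big\rangle_{q^{(i)}}\le2\log\Big\langle\sum_j\Big(\frac{q^{(j)}}{q^{(i)}}\Big)^{1/2}\Big\rangle_{q^{(i)}},$$

where we used Jensen's inequality and the subadditivity of the square root. This gives a pairwise bound of a familiar type [12],

$$I_P\ge\log N_T-2\log\max_i\sum_jO_{ij}. \tag{16}$$

Marginalizing can only increase an overlap. If some coordinate has means $\mu,\mu'$ and variances at most $2$ in the two states, the one-dimensional Gaussian integral gives

$$O_{ij}\le e^{-(\mu-\mu')^2/16}. \tag{17}$$

### B. A thermometer

We couple one variable $x$, the pointer, to the spread of a large reservoir $y\in\mathbb R^n$. Thermal expansion of the reservoir then moves the pointer, amplified by a factor $\gamma\ge2$. A soft stop $\psi(x-X)$ limits its range.

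We use $\psi(u)=\log(1+e^u)$ in class (2) and $\psi(u)=e^u$ in class (1). Both are convex and satisfy

$$0\le\psi(u)\le e^u,\qquad\tfrac12\min(1,e^u)\le\psi'(u)\le e^u .$$

#### 1. Realization with bounded condition number

Let $h$ be an even $C^2$ function with $h(u)=u^2/2$ for $|u|\le n^{1/4}$, and with $0\le h''\le1$ and $|h'|\le2n^{1/4}$ everywhere. Put $\xi(y)=(2n+2|y|^2)^{1/2}-2\sqrt n$ and

$$H=\tfrac12|y|^2+h\big(x+\gamma\,\xi(y)\big)+\frac{x^2}{2\gamma^2}+\psi(x-X). \tag{18}$$

We have $|\nabla\xi|^2\le2$ and $0\le\xi''\le\sqrt{2/n}$. For $n^{1/4}\ge6\gamma$, the Hessian term $\gamma h'\xi''$ thus has norm at most $\frac12$. It follows that

$${\rm diag}\big(\gamma^{-2},\tfrac12\mathbb 1\big)\le H''\le{\rm diag}\big(\tfrac94+\gamma^{-2},(\tfrac32+4\gamma^2)\mathbb 1\big),$$

so (2) holds with $\chi=9\gamma^2$.

By rotational symmetry, in a Gibbs state $y$ is centered, has covariance $\sigma^2\mathbb 1$, and is independent of $x$. Let $\mu$ and $\delta$ be the mean and variance of $x$. We set

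$$T=1+t/\sqrt n,\qquad\sigma=1+\alpha/\sqrt n,$$

and let $n\to\infty$. The reservoir contributes $n(\sigma^2/2-T\log\sigma)=n/2+\alpha^2-t\alpha+o(1)$.

To average $h$, put $\xi_0=(|y|^2-n)/(2\sqrt n)$. This variable has mean $\alpha+O(n^{-1/2})$, variance $\frac12+O(n^{-1/2})$ and a bounded fourth moment. Moreover $|\xi-\xi_0|\le\xi_0^2/\sqrt n$. For fixed $\alpha$, $\delta$ and $\mu+\gamma\alpha$ we obtain

$$\big\langle\tfrac12(x+\gamma\xi)^2\big\rangle=\tfrac12(\mu+\gamma\alpha)^2+\tfrac12\delta+\tfrac14\gamma^2+O(\gamma^2/\sqrt n). \tag{19}$$

The variable $x+\gamma\xi$ has bounded mean and is an $O(\gamma)$-Lipschitz function of standard normal variables. By Gaussian concentration, its tails are sub-Gaussian on the scale $\gamma$. Replacing $u^2/2$ by $h(u)$ therefore changes (19) by $o(1)$, even if $\gamma$ grows as fast as $n^{1/4}/\log n$.

For fixed $\gamma$, and up to terms independent of the state, $G_T$ thus converges pointwise to

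$$g_t=\alpha^2-t\alpha+\tfrac12(\mu+\gamma\alpha)^2+\frac{\mu^2+\delta}{2\gamma^2}+\frac{\delta-\log\delta}2+\langle\psi(x-X)\rangle. \tag{20}$$

All these functions are convex in $(\mu,\sqrt\delta,\alpha)$. Pointwise convergence of finite convex functions on an open set is locally uniform [13]. Since $g_t$ is strictly convex and has a minimizer, the minimizers converge as well. The cost $\Delta(T)$ then converges to $g_0(\arg\min g_t)-\min g_0$.

#### 2. Realization with Poissonian data

Let $e_0,\dots,e_n\in\mathbb R^n$ be the unit vertices of a regular simplex, and put $\Lambda=n/(4\gamma^2)$. With one further variable $\zeta$, we define $n+2$ pixels by the invertible linear map

$$s_i=x/\sqrt\Lambda+\sqrt2\,\gamma\,e_i^\dagger y,\qquad s_*=x+\zeta/n .$$

Take

$$H=\frac{x^2}{2\gamma^2}+\frac{|y|^2}4+\frac{\zeta^2}2-\sqrt\Lambda\,x+\frac{\Lambda e^{-\gamma^2}}{n+1}\sum_{i=0}^ne^{s_i}+e^{s_*-X}. \tag{21}$$

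The prior variances of the pixels are $4\gamma^2+4\gamma^4/n$ and $\gamma^2+n^{-2}$. For large $n$ they are at most $v=5\gamma^2$. A translation of $s$ turns the linear term into $-d^\dagger s$ for any prescribed data $d$. It only rescales the exposures and does not change the gain. So (21) belongs to class (1).

The symmetry group of the simplex acts irreducibly on $y$ and fixes no nonzero vector. Again, $y$ is therefore centered, has covariance $\sigma^2\mathbb 1$, and is independent of $(x,\zeta)$. The term containing the sum in (21) has the average $\Lambda e^E$, where

$$E=\frac\mu{\sqrt\Lambda}+\frac\delta{2\Lambda}+\gamma^2(\sigma^2-1),\qquad\sqrt\Lambda\,E\to\mu+\gamma\alpha .$$

Expanding to second order gives

$$\Lambda e^E-\sqrt\Lambda\,\mu=\Lambda+\tfrac n4(\sigma^2-1)+\tfrac12\delta+\tfrac12(\mu+\gamma\alpha)^2+o(1).$$

The prior of $y$ supplies the other half of $n\sigma^2/2$.

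The convexity argument above applies to $\alpha$ together with the mean and the root covariance of $(x,\zeta)$. In the limit, $\zeta$ enters only through $\zeta^2/2$ and the entropy. It is therefore standard normal and independent of $x$ at the minimum, and drops out. What remains is again (20).

#### 3. Response of the pointer

Define

$$\eta=\frac1{\gamma^2}+\frac2{2+\gamma^2},\quad\beta=1+\frac1{\gamma^2},\quad f=-\frac{\gamma t}{2+\gamma^2},\quad\tilde\alpha=\alpha+\frac{\gamma\mu}{2+\gamma^2}.$$

Note that $\gamma^{-2}\le\eta\le3\gamma^{-2}$. Completing the square in (20) gives

$$g_t=\tfrac12(2+\gamma^2)\tilde\alpha^2-t\tilde\alpha+\Phi(\mu,\delta)-f\mu,$$

$$\Phi(\mu,\delta)=\tfrac12\big(\eta\mu^2+\beta\delta-\log\delta\big)+\langle\psi(x-X)\rangle .$$

The temperature thus acts as a force $f$ on a weak spring of stiffness $\eta$. At the minimum,

$$\tilde\alpha=-f/\gamma,\qquad\eta\mu+\langle\psi'\rangle=f,\qquad\delta^{-1}=\beta+\langle\psi''\rangle\ge1 .$$

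By convexity, $\mu$ is nondecreasing in $f$. We assume $X\ge1$ and $e^{(1-X)/2}\le\eta$.

For $0\le f\le\eta X/2$ we have $\mu\le f/\eta\le X/2$. Then $\langle\psi'\rangle\le e^{\mu-X+1/2}\le\eta$, and hence

$$f/\eta-1\le\mu\le f/\eta. \tag{22}$$

In particular, $\mu\ge-1$ for every $f\ge0$.

Next let $0\le f\le\frac14$. Since $x\ge\mu$ with probability $\frac12$, we have $\langle\psi'\rangle\ge\frac14\min(1,e^{\mu-X})$. This excludes $\mu\ge X$ and gives $e^{\mu-X}\le4(f+\eta)$. Now use $\Phi(\mu,\delta)\le\Phi(\mu,1/\beta)$ and $\min\Phi\ge\frac12(1+\log\beta)$. The limiting cost of the thermometer is at most

$$f^2+\tfrac12\eta X^2+4\sqrt e\,(f+\eta)\le\tfrac12\eta X^2+7(f+\eta). \tag{23}$$

### C. A cascade of thermometers

To obtain the inner logarithm we use several thermometers of different sensitivity, whose pointers reach their stops one after another. Let $\gamma$ be large, and put

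$$k=\lfloor\log_2\gamma\rfloor,\qquad X=\gamma/\sqrt k .$$

The assumptions on $X$ then hold. Take $k$ independent thermometers with reservoir sizes $4^ln$, for $l=1,\dots,k$. At a common temperature, their forces satisfy $f_{l+1}=2f_l$.

For each $j\in\{1,\dots,k\}$ and each integer $i\in[0.3X,0.4X]$, choose the temperature at which $f_l=2^{l-j}\eta\,i$. This gives

$$N_T\ge k\,(0.1X-1)\ge\gamma\sqrt k/20$$

temperatures. We examine them in the limit $n\to\infty$.

*They are cheap.* All forces are at most $2^{k-1}\eta\cdot0.4X\le0.6/\sqrt k\le\frac14$, so $\sum_lf_l\le\frac12$. Summing (23) over the thermometers gives

$$\Delta\le\tfrac32+\tfrac72+7k\eta<6 .$$

*They are distinguishable.* By (22), pointer $j$ has its mean in $[i-1,i]$ in the state $(j,i)$. In any state $(j',i')$ with $j'>j$, its mean is at most $0.2X$. For large finite $n$, the means are within $\frac12$ of their limits and the variances are at most $2$. By (17), each row sum of the overlaps is then at most

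$$\sum_{r\in\mathbb Z}e^{-(|r|-2)_+^2/16}+kX\,e^{-(0.1X-2)^2/16}=O(1).$$

Eqs. (4) and (16) now give $\Gamma\ge\log(\gamma\sqrt k)-O(1)$, where $\chi=9\gamma^2$ or $v=5\gamma^2$.

Every sufficiently large $N$ is reached by adding independent pixels, whose number stays bounded as $n\to\infty$. Their cost tends to zero, because all the chosen temperatures tend to $1$. For bounded $\gamma$, the lower bound follows from $\Gamma\ge0$. Combining this with Results 1 and 2, we obtain the sharp law.

**Result 3.** *There is an absolute constant $C$ with the following property. For every $v\ge2$ and all sufficiently large $N$, the supremum of the gain over the separable Poisson log-normal posteriors (1) satisfies*

$$\Big|\sup\Gamma-\tfrac12\log(v\log v)\Big|\le C. \tag{24}$$

*The same holds for the class (2), with $\chi\ge2$ in place of $v$.*

### D. Dependence on the pixel number

Now take a single thermometer (18) without the stop, with $n=N-1$ and $\gamma=n^{1/4}/\log n$. For large $N$ its condition number is at most $9\gamma^2\le\sqrt N$.

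We use $\nu=\mu+\gamma\alpha$ as a variable in place of $\mu$. Then $\mu^2/(2\gamma^2)\to\alpha^2/2$. By (19), the free energy converges, up to a constant, to

$$\tfrac32\alpha^2-t\alpha+\tfrac12\nu^2+\tfrac12(\delta-\log\delta).$$

The convergence is locally uniform in the state and uniform in $t\in[0,1]$. Hence $\alpha\to t/3$, $\nu\to0$, $\delta\to1$ and $\Delta\to t^2/6$, uniformly in $t$.

As $t$ runs through $[0,1]$, the mean $\mu=\nu-\gamma\alpha$ moves continuously across an interval of length $(\frac13+o(1))\gamma$. We can thus choose $\lfloor\gamma/4\rfloor$ temperatures at which $\mu$ takes distinct integer values. Eqs. (4), (16) and (17) give

$$\Gamma\ge\log\gamma-O(1)=\tfrac14\log N-\log\log N-O(1).$$

The matching upper bound is (14) with the second value of $K$ in (15).

**Result 4.** *Fix $k\ge\frac12$. As $N\to\infty$, the supremum of the gain over the Hamiltonians (2) on $N$ pixels with $\chi=N^k$ is*

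$$\sup\Gamma=\tfrac14\log N+O(\log\log N). \tag{25}$$

## V. ENTANGLED RESPONSE

### A. A posterior with many peaks

With a point spread function, the expected counts are $\lambda=Re^s$ for a nonnegative response matrix $R$. Up to a constant, the Hamiltonian is [1]

$$H=\tfrac12s^\dagger S^{-1}s+\sum_i(\lambda_i-d_i\log\lambda_i). \tag{26}$$

It need not be convex. We construct an instance whose Gibbs state visits exponentially many peaks as the temperature changes slightly. Exponentially many breakpoints of this kind are known from parametric discrete optimization [14].

Take $N=2n$ pixels, grouped in pairs $(x_j,y_j)$. The parameters are $0<\vartheta<0.3$, a small $\epsilon>0$ and a large integer $d$. Put $w_j=2^{-j}\vartheta$ and $a_j=\sqrt e\,\epsilon w_j$. Each pair is observed by two detectors, with expected counts

$$\lambda_j=e^{-2d}\big(e^{x_j+a_j/d}+e^{y_j}\big),\qquad\lambda_j'=\epsilon w_j\,e^{x_j-d}.$$

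The first detector has recorded $d$ counts and the second none. The prior is defined by

$$s^\dagger S^{-1}s=|s|^2+\frac\epsilon{d^2}\Big(\sum_jw_jx_j\Big)^2,$$

so that $S\le\mathbb 1$. We fix the additive constant by writing

$$H=\tfrac12s^\dagger S^{-1}s+\sum_j\Big[\lambda_j+\lambda_j'-d\log\big(e^{x_j+a_j/d}+e^{y_j}\big)+\tfrac12d^2\Big].$$

For $\omega\in\{0,1\}^n$, let $s^\omega$ be the point with $(x_j,y_j)=(d,0)$ if $\omega_j=1$, and $(x_j,y_j)=(0,d)$ otherwise. The numbers $V_\omega=\sum_jw_j\omega_j\in[0,\vartheta)$ are all distinct. As $d\to\infty$,

$$H(s^\omega+z)\to H_\omega(z)=\tfrac12|z|^2+\epsilon\Big[\tfrac12V_\omega^2+\sum_jw_j\omega_j\big(e^{z_j}-\sqrt e\big)\Big], \tag{27}$$

where $z_j$ is the $x_j$-component of $z$.

Below, $C$ denotes constants independent of $d$. Keeping only the dominant exponential in each logarithm shows that $H(s^\omega+z)\le Ce^{|z|}$.

### B. Localization of the Gibbs states

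We first bound $H$ from below. Consider a pair with $x\ge y$, at distance $\varrho$ from $(d,0)$. Then

$$\tfrac12(x^2+y^2+d^2)-d\log(e^x+e^y)=\tfrac12\varrho^2-d\log(1+e^{y-x}).$$

If $\varrho\le d/2$, then $x-y\ge d/4$, and the subtracted term is at most $de^{-d/4}<2$. Otherwise it is at most $2\varrho\log2\le\varrho^2/4+2$. The case $x\le y$ is symmetric. The shifts $a_j/d$ change $H$ by at most $\sum_ja_j$, and the remaining terms are nonnegative. Hence

$$H(s)\ge\tfrac14\min_\omega|s-s^\omega|^2-C. \tag{28}$$

Now let $T\in[\frac12,1]$, and let $q$ be a Gaussian with $G_T(q)\le C$. A coordinate with variance $D_{xx}$ lies farther than $\sqrt{D_{xx}}/4$ from both $0$ and $d$ with probability at least $\frac12$. So (28) gives

$${\rm Tr}D/128-\tfrac T2\log\det D\le C .$$

The eigenvalues of $D$ are thus bounded above and away from zero, uniformly in $d$. Using (28) again, the mean lies within a bounded distance of some $s^\omega$.

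This shows that Gibbs states exist. It also applies to them, since a standard Gaussian centered on a peak has bounded free energy.

Let $G_T^\omega$ be the free energy belonging to $H_\omega$. Any sequence of Gibbs states with $d\to\infty$ has a subsequence that stays near one peak $s^\omega$ and, after recentering, converges to a Gaussian $q$. By dominated convergence, its free energy tends to $G_T^\omega(q)$. Comparison with translates of fixed Gaussians shows that the pair $(\omega,q)$ minimizes $G_T^\omega(q)$ jointly.

### C. One temperature for each peak

For $\epsilon=0$, every $G_T^\omega$ has the unique minimizer $\mathcal G(z,T\mathbb 1)$ and the same minimum $G_T^{\rm free}$. Differentiating the minimum with respect to $\epsilon$ gives

$$\min_qG_T^\omega(q)=G_T^{\rm free}+\epsilon\Big[\tfrac12V_\omega^2+V_\omega\big(e^{T/2}-\sqrt e\big)\Big]+o(\epsilon).$$

Define $T_\omega\in(\frac12,1]$ by $e^{T_\omega/2}=\sqrt e-V_\omega$. At this temperature, the bracket for a peak $\omega'$ equals

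$$\tfrac12(V_{\omega'}-V_\omega)^2-\tfrac12V_\omega^2 .$$

It is minimal only for $\omega'=\omega$. For small $\epsilon$ and large $d$, every Gibbs state at $T_\omega$ therefore sits on the peak $s^\omega$.

We take the limits in the order $d\to\infty$, $\epsilon\to0$, $\vartheta\to0$. Each $T_\omega$ tends to $1$, and each recentered $q_{T_\omega}$ tends to the standard Gaussian. Thus $G_1(q_{T_\omega})\to-n\log2\pi$.

To compute $Z$, split the signal space according to the nearest peak. By (27), (28) and dominated convergence, $Z\to2^n(2\pi)^n$. Consequently

$${\rm d_{KL}}[q_{T_\omega},p]\to n\log2\qquad\text{for every }\omega .$$

This includes $q_1$, which belongs to $\omega=0$.

Let $P$ be uniform on the $2^n$ temperatures $T_\omega$. The overlaps of different states vanish as $d\to\infty$, so (16) gives $I_P\to n\log2$. By (4), ${\rm d_{KL}}[q_P,p]\to0$.

**Result 5.** *For every even $N$ and every $\varepsilon>0$ there is a Poisson log-normal posterior (26) on $N$ pixels, with $S\le\mathbb 1$ and with each detector seeing at most two pixels, such that*

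$${\rm d_{KL}}[q_1,p]\ge\tfrac N2\log2-\varepsilon,\qquad{\rm d_{KL}}[q_P,p]\le\varepsilon. \tag{29}$$

*Here $P$ is uniform on $2^{N/2}$ temperatures in $(1-\varepsilon,1]$.*

Nearly that many temperatures are necessary. Since $I_P\le\log N_T$, Eq. (4) shows that any synthesis with this accuracy needs $N_T\ge e^{-2\varepsilon}\,2^{N/2}$.

## VI. CONCLUSIONS

We have determined how far the minimal Gibbs free energy approximation can be improved by mixing over temperatures:

1. For separable Poissonian log-normal data, the gain is bounded in terms of the prior variance per pixel alone. For $v\ge2$ and large fields, its largest value is $\frac12\log(v\log v)+O(1)$.
2. For convex Hamiltonians with condition number at most $\chi$, the same law holds with $\chi$ in place of $v$.
3. If $\chi=N^k$ for a fixed $k\ge\frac12$, the largest gain is $\frac14\log N+O(\log\log N)$.
4. With a point spread function, there are posteriors for which synthesis removes almost all of an error proportional to $N$.

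The upper bounds hold for all data and all temperature distributions. They show that, at fixed $v$ or $\chi$, no tuning of the weights can repair an error that grows with the size of the field.

The examples are designed to be extreme, and we do not claim that data drawn from the model typically behave like them. The additive constant in (24), the $\log\log N$ term in (25), and the case of unknown power spectra remain open.
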